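\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem*{custom}{}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\sH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\BC}{\hat{\mathcal B}_\infty}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}

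\begin{document}
\title{Almost Sure Limits of Barcodes without Compact Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kali\v snik, Lehn, and Limic proved that the barcodes of an i.i.d.\ sample converge almost surely to those of the support, provided that the support is compact. We replace compactness by a necessary and sufficient condition on the distribution $\mu$. In degree zero the condition is $\int \mu(B(x,\eps))^{-1}d\mu(x)<\infty$ for all $\eps>0$. For log-concave distributions on $\R^d$, and for distributions with a bounded density definable in an o-minimal structure, we reduce it to a tail estimate: the barcodes converge in all degrees if and only if $-\log\P(|X|\geq r)$ grows faster than $r\log r$. No symmetry is assumed, and the support may be singular, of lower dimension, and topologically nontrivial.
\end{abstract}

\maketitle
\tableofcontents

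\section{Introduction}

Persistent homology describes a finite point cloud by following the homology of a union of growing balls around its points. In each degree $k$ the result is a barcode $\beta_k$, a list of the intervals of radii over which homology classes survive. When the cloud is a random sample, one would like the barcode to settle down as the sample grows, and to settle on a quantity determined by the distribution.

Let $X_1,X_2,\ldots$ be i.i.d.\ points of a metric space, with law $\mu$ and support $C$, and write $P_n=\{X_1,\ldots,X_n\}$. Kali\v snik, Lehn, and Limic \cite[Theorem 3.1]{KLL} showed that if $C$ is compact, then $\beta_k(P_n)\to\beta_k(C)$ almost surely in the bottleneck distance, for every $k$. Their hypothesis excludes most distributions of classical statistics, and their closing section points to unbounded supports as a subject for further study. This leads to our question.

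\begin{center}
\emph{For exactly which distributions do the barcodes of the sample converge almost surely?}
\end{center}

The proof in \cite{KLL} rests on the convergence of $P_n$ to $C$ in the Hausdorff distance. If $C$ is unbounded, that distance is infinite for every $n$. We compare the sample instead with the deterministic \emph{cores}
\[
Q_n(\eps):=\{x\mid \mu(B(x,\eps))\geq 1/n\}.
\]
The comparison succeeds under the condition
\begin{equation}\tag{I}\label{I}
I(\eps):=\int\frac{d\mu(x)}{\mu(B(x,\eps))}<\infty\qquad\text{for every }\eps>0,
\end{equation}
and this gives an answer in arbitrary metric spaces. The barcode of a noncompact set is explained in Definition \ref{def barcode}.

\begin{custom}[Theorem \ref{thm general}]
If \eqref{I} fails, then $\beta_0(P_n)$ diverges almost surely. If \eqref{I} holds, then $\beta_0(P_n)\to\beta_0(C)$ almost surely. In the latter case, for each $k$, either $\beta_k(P_n)\to\beta_k(C)$ almost surely or $\beta_k(P_n)$ diverges almost surely. Convergence occurs precisely when the persistent homology of the cores satisfies the Cauchy condition \eqref{Ck}.
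\end{custom}

Compactly supported distributions satisfy both conditions, so the theorem of \cite{KLL} is a special case. We also show that \eqref{I} always forces the tails to be lighter than those of every multiple of a Poisson variable. In $\R^d$ this means
\begin{equation}\tag{T}\label{T}
\lim_{r\to\infty}\frac{-\log\P(|X_1|\geq r)}{r\log r}=\infty .
\end{equation}
For arbitrary distributions no tail estimate is sufficient (Example \ref{ex plateau}). Our main result says that for two large classes \eqref{T} is the only obstruction, in all degrees at once. We write $\sH^m$ for the $m$-dimensional Hausdorff measure. Definable functions, recalled in Section \ref{sec definable}, include all functions built from polynomials, $\exp$, and $\log$ by arithmetic operations, composition, and finite case distinctions.

\begin{custom}[Theorem \ref{thm main} and Proposition \ref{prop class}]
Let $\mu$ be a probability measure on $\R^d$. Suppose that $\mu$ is log-concave, or that outside some ball $\mu=\sum_{m=0}^d f_m\sH^m$ with definable functions $0\leq f_m\in L^p(\sH^m)$, where $p>1$. Then
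\[
\beta_k(P_n)\longrightarrow\beta_k(C)\quad\text{almost surely for every }k
\]
if and only if \eqref{T} holds. For measures of the second kind, the equivalence persists after convolution with any compactly supported distribution.
\end{custom}

For instance, a sample from an unbounded semialgebraic set of pure dimension, drawn with density proportional to $e^{-|x|^\alpha}$, recovers all barcodes of that set exactly when $\alpha>1$. For radial densities the threshold is sharp in each degree separately.

\begin{custom}[Corollary \ref{cor radial}]
Let $\mu$ have density proportional to $\exp(-|x|\log^\gamma(e+|x|))$ on $\R^d$, where $\gamma\geq0$, and let $0\leq k\leq d-1$. Then $\beta_k(P_n)$ converges almost surely if $\gamma>1$ and diverges almost surely if $\gamma\leq1$.
\end{custom}

Two deterministic results take the place of Hausdorff convergence. Proposition \ref{prop limit} shows that a convergent sequence of barcodes of slowly growing clouds has the correct limit. Theorem \ref{thm family} shows that the barcodes of every increasing definable family of compact sets converge, even if the union of the family is unbounded.

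\subsection*{Related work}
For compact supports, much more than convergence is known under additional hypotheses. Chazal, Glisse, Labru\`ere, and Michel \cite{CGLM} obtain rates from a lower bound on the mass of balls, and Arnal, Cohen-Steiner, and Divol \cite{ACD} treat Wasserstein distances on compact submanifolds.

The closest work on unbounded supports concerns topological crackle. Adler, Bobrowski, and Weinberger \cite{ABW} found that power law and exponential samples produce spurious homology outside a densely covered core, whereas Gaussian samples do not. We owe the idea of a core to them. Owada and Adler \cite[Section 4.2]{OA} proved that the union of balls is contractible with probability tending to one, under a superexponential decay hypothesis close in spirit to \eqref{T}. See de Kergorlay \cite{dK19,dK21} for related contractibility and connectivity results, Owada and Bobrowski \cite{OB} for weak limits of crackle diagrams, and Owada and Wei \cite{OW} for strong laws for Betti numbers in the tail. That literature is concerned with spherically symmetric densities on $\R^d$. To our knowledge it contains no necessary and sufficient condition for almost sure bottleneck convergence, even in the symmetric case.

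On the probabilistic side, \eqref{I} is a metric analogue of the integral tests for almost sure stability of real maxima due to Barndorff-Nielsen \cite{BN} and Resnick and Tomkins \cite{RT}. Goodman \cite{Goo} proved that the Hausdorff distance between a Gaussian sample in a Banach space and a growing convex set tends to zero almost surely. The Gaussian case of our results already follows from his theorem and the stability of barcodes. Our cores are essentially sublevel sets of the pseudo-distance to a measure from \cite{CCM}.

On the geometric side, Horobe\c t and Weinstein \cite{HW} applied Hardt's triviality theorem to the barcode of a fixed variety, and Fu \cite{Fu} studied the critical values of the distance to a fixed set. For growing sets we use triviality in the same way, and we adapt the usual proof of the definable Sard theorem, which differentiates along a curve of critical points.

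\subsection*{Outline of the article}
Section \ref{sec barcodes} defines barcodes of noncompact sets and identifies the limits of barcodes of increasing clouds. Section \ref{sec general} proves the general criterion. Section \ref{sec definable} treats definable families, and Section \ref{sec main} combines the two to prove the main theorem. Section \ref{sec sharp} examines individual degrees and the role of the hypotheses. Section \ref{sec discussion} lists what remains open.

\subsection*{Notation and Conventions}
Throughout, $(M,\rho)$ is a metric space, $B(x,r)$ is a closed ball, $A_r=\{x\mid\rho(x,A)\leq r\}$, and $d_H\in[0,\infty]$ is the Hausdorff distance. On $\R^d$ we use the Euclidean metric. The Borel probability measure $\mu$ is assumed to be concentrated on a separable subset of $M$. Then $C=\supp\mu$ has full measure, and almost surely $\bigcup_nP_n$ is a dense subset of $C$. The function $x\mapsto\mu(B(x,\eps))$ is upper semicontinuous and positive on $C$. Hence the cores $Q_n(\eps)\subset M$ are closed, increase with $n$, and cover $C$. Homology is reduced and has coefficients in a fixed field. We set $-\log0=\infty$.

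\section{From compact sets to arbitrary sets}\label{sec barcodes}

\subsection{Persistence and barcodes}
For a nonempty set $A\subset M$ and $t\geq0$, the \v Cech complex $\check C_t(A)$ consists of the finite subsets of $A$ that lie in a closed ball of $M$ of radius $t$. The persistence module $\PH_k(A)$ is given by $\tilde H_k(\check C_t(A))$ for $t\geq0$ and by zero for $t<0$. A module is of \emph{finite type} if it is a finite direct sum of interval modules on bounded subintervals of $[0,\infty)$. This is the case for $\PH_k(A)$ when $A$ is finite. We write $d_I$ for the interleaving distance and $d_\infty$ for the bottleneck distance. As in \cite{KLL}, $\BC$ is the completion of the space of finite barcodes. We use four standard facts.

\begin{enumerate}
\item[(P1)] For nonempty $A,A'\subset M$ we have $d_I(\PH_k(A),\PH_k(A'))\leq d_H(A,A')$, see \cite[Section 4]{CdSO}.
\item[(P2)] The interleaving distance of two modules of finite type is the bottleneck distance of their barcodes \cite{CdSGO}.
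\item[(P3)] If $M=\R^d$, then $\PH_k(A)$ has interleaving distance zero from the module $(\tilde H_k(A_t))_{t\geq0}$. This follows from the functorial nerve theorem \cite{BKRR} applied to open balls.
\item[(P4)] The points of $\BC$ are the multisets of bounded intervals having only finitely many members longer than any given positive number, and $d_\infty$ is still given by matchings \cite[Section 3]{BGMP}.
\end{enumerate}

\begin{definition}\label{def barcode}
A nonempty set $A\subset M$ \emph{has a $k$-th barcode} if there are modules $V^n$ of finite type with $d_I(V^n,\PH_k(A))\to0$. In that case $\beta_k(A)\in\BC$ is the limit of the barcodes of the $V^n$.
\end{definition}

By (P2) the limit exists and is independent of the $V^n$, and
\[
d_\infty(\beta_k(A),\beta_k(A'))=d_I(\PH_k(A),\PH_k(A'))
\]
whenever both barcodes exist. By (P1) every compact set has a $k$-th barcode, and it is the one defined in \cite{KLL}.

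For a persistence module $V$ and $s\leq t$, let $V(s,t)$ denote the image of $V_s\to V_t$. A \emph{grid of mesh $\eps$} is a set $G=\{g_j\}_{j\in\Z}$ with $g_{j+1}=g_j+\eps$. We define a module $V^G$ by
\[
V^G_t:=V(g_j,g_{j+1})\qquad\text{for }g_j\leq t<g_{j+1},
\]
with structure maps restricted from those of $V$.

\begin{lemma}\label{lem grid}
If $V^G\cong W^G$ for a grid $G$ of mesh $\eps$, then $d_I(V,W)\leq2\eps$.
\end{lemma}
\begin{proof}
For $g_j\leq t<g_{j+1}$, the structure maps of $V$ give maps $V^G_t\subset V_{g_{j+1}}\to V_{t+\eps}$ and $V_t\to V(g_{j+1},g_{j+2})=V^G_{t+\eps}$. These form an $\eps$-interleaving of $V$ and $V^G$. The same applies to $W$.
\end{proof}

\subsection{Limits of increasing point clouds}
In this subsection $P_1\subset P_2\subset\cdots$ is a deterministic sequence of nonempty finite subsets of $M$. We put $V^n=\PH_k(P_n)$ and $r_n(s,t)=\dim V^n(s,t)$. Thus $r_n(s,t)$ is the number of bars of $V^n$ containing $[s,t]$.

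\begin{lemma}\label{lem rank}
Suppose that $\beta_k(P_n)$ converges in $\BC$.
\begin{enumerate}
\item There is a countable set $E\subset\R$ such that for all $s<t$ outside $E$ the sequence $r_n(s,t)$ is eventually constant, and there is $\eta>0$ with $r_n(s-\eta,t)=r_n(s,t)$ for large $n$.
\item For every $\eps>0$ there are $L$ and $n_0$ with $r_n(s,s+\eps)=0$ for all $s\geq L$ and $n\geq n_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Represent the limit $b$ as in (P4), and let $E$ be the set of endpoints of its bars. Choose $0<\eta<(t-s)/8$ such that no bar of $b$ of length at least $(t-s)/2$ has an endpoint within $2\eta$ of $s$ or $t$. For large $n$ there is a matching of $\beta_k(P_n)$ with $b$ of cost less than $\eta$. If a bar on either side contains $[s,t]$, then it is matched. By the choice of $\eta$, the member of the matched pair in $b$ contains $[s-2\eta,t+2\eta]$, and so the other member contains $[s-\eta,t]$. Hence both $r_n(s,t)$ and $r_n(s-\eta,t)$ equal the number of bars of $b$ containing $[s,t]$.

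For (2), take $n$ so large that there is a matching of cost less than $\eps/4$. Every bar of $V^n$ of length at least $\eps$ is then matched with one of the finitely many bars of $b$ of length at least $\eps/2$.
\end{proof}

\begin{proposition}\label{prop limit}
Let $A$ be the closure of $\bigcup_nP_n$.
\begin{enumerate}
\item If $d_H(P_n,P_{n+1})\to0$ and $\beta_k(P_n)$ converges, then $A$ has a $k$-th barcode and $\beta_k(P_n)\to\beta_k(A)$.
\item If $d_H(P_n,P_{n+1})\to0$, then $\beta_0(P_n)$ converges.
\item If $\beta_0(P_n)$ converges and each $P_{n+1}\setminus P_n$ has at most one point, then $d_H(P_n,P_{n+1})\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $V^\infty=\PH_k(\bigcup_nP_n)$. It has interleaving distance zero from $\PH_k(A)$ by (P1). Homology and images commute with direct limits, so $V^\infty(s,t)=\varinjlim_nV^n(s,t)$.

(1) Let $s,t,\eta$ be as in Lemma \ref{lem rank}(1), and let $n$ be large. A nearest point map $P_{n+1}\to P_n$ moves points by at most $\eta$. It therefore induces a simplicial map $\check C_{s-\eta}(P_{n+1})\to\check C_s(P_n)$, which is contiguous to the inclusion when viewed as a map to $\check C_s(P_{n+1})$. Consequently the image of
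\[
V^n(s,t)\longrightarrow V^{n+1}(s,t)
\]
contains $V^{n+1}(s-\eta,t)$. (For $s<\eta$ this is trivial.) By Lemma \ref{lem rank}(1), that subspace is all of $V^{n+1}(s,t)$, and source and target have the same dimension. So the map is an isomorphism for all large $n$, and hence so is $V^n(s,t)\to V^\infty(s,t)$.

Now take a grid $G$ of mesh $\eps$ avoiding $E$. For $n\geq n_0$, the spaces $V^n(g_j,g_{j+1})$ vanish unless $0\leq g_j<L$, and the same then holds for $n=\infty$. Only finitely many $j$ remain, so $(V^n)^G\to(V^\infty)^G$ is an isomorphism for large $n$. Since $\eps$ is arbitrary, Lemma \ref{lem grid} gives $d_I(V^n,V^\infty)\to0$.

(2) Let $k=0$ and $G=\eps\Z$. Then $V^n(j\eps,(j+1)\eps)=V^n_{(j+1)\eps}$ for $j\geq0$. Choose $n_1$ with $d_H(P_n,P_{n+1})\leq\eps$ for $n\geq n_1$. For such $n$, each new point is joined to $P_n$ by an edge of $\check C_\eps(P_{n+1})$, so $V^n_t\to V^{n+1}_t$ is onto for all $t\geq\eps$. For each such $t$ these surjections of finite-dimensional spaces are eventually isomorphisms, and if also $t\geq\diam P_{n_1}$ all the spaces vanish. Thus $(V^n)^G\cong(V^\infty)^G$ for large $n$, and we conclude as before.

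(3) Suppose that $d_H(P_n,P_{n+1})>\eps$ for infinitely many $n$. For these $n$ and $0<s<t<\eps/2$, the new point is an isolated vertex of $\check C_t(P_{n+1})$, so $r_{n+1}(s,t)=r_n(s,t)+1$. This contradicts Lemma \ref{lem rank}(1).
\end{proof}

\section{Barcodes of noncompact sets as almost sure limits}\label{sec general}

From now on $P_n=\{X_1,\ldots,X_n\}$ is again an i.i.d.\ sample from $\mu$. The Cauchy condition mentioned in the introduction is
\begin{equation}\tag{C$_k$}\label{Ck}
\lim_{\eps\to0}\Delta_k(\eps)=0,\qquad\text{where }\ \Delta_k(\eps):=\limsup_{m,n\to\infty}d_I\bigl(\PH_k(Q_m(\eps)),\PH_k(Q_n(\eps))\bigr).
\end{equation}

\begin{theorem}\label{thm general}
For every $k\in\N_0$ the following are equivalent.
\begin{enumerate}
\item[(a)] With positive probability, both $\beta_0(P_n)$ and $\beta_k(P_n)$ converge in $\BC$.
\item[(b)] The support $C$ has barcodes in degrees $0$ and $k$, and almost surely $\beta_0(P_n)\to\beta_0(C)$ and $\beta_k(P_n)\to\beta_k(C)$.
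\item[(c)] Conditions \eqref{I} and \eqref{Ck} hold.
\end{enumerate}
For $k=0$ they are equivalent to \eqref{I} alone.
\end{theorem}

We deduce the theorem from two lemmas on random point clouds. The first explains the meaning of the integral $I(\eps)$.

\begin{lemma}\label{lem new}
Call an index $n\geq1$ \emph{$\eps$-new} if $\rho(X_i,X_n)>\eps$ for all $i<n$. The number of $\eps$-new indices has expectation $I(\eps)$. If $I(\eps)=\infty$, this number is almost surely infinite.
\end{lemma}
\begin{proof}
Write $u(x)=\mu(B(x,\eps))$. For $\delta>0$ let $S=\{u\geq\delta\}$, and let $Z$ count the $\eps$-new indices $n$ with $X_n\in S$. Then
\[
\E[Z]=\sum_{n\geq1}\int_S(1-u)^{n-1}d\mu=\int_S\frac{d\mu}{u}<\infty .
\]
Letting $\delta\to0$ gives the first claim. If $i<n$ are both counted, then $X_1,\ldots,X_{i-1}$ avoid $B(X_i,\eps)$ and $X_{i+1},\ldots,X_{n-1}$ avoid $B(X_n,\eps)$. Therefore
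\[
\E\Bigl[\binom Z2\Bigr]\leq\sum_{i<n}\int_S(1-u)^{i-1}d\mu\int_S(1-u)^{n-i-1}d\mu=\E[Z]^2 .
\]
If $\E[Z]\geq1$, then $\E[Z^2]\leq3\E[Z]^2$, and the Paley--Zygmund inequality gives $\P(Z\geq\E[Z]/2)\geq1/12$. When $I(\eps)=\infty$ we let $\delta\to0$ and find infinitely many $\eps$-new indices with probability at least $1/12$. This event is invariant under finite permutations of the $X_i$. By the Hewitt--Savage law it has probability one.
\end{proof}

\begin{lemma}\label{lem core}
Assume \eqref{I} and let $\eps>0$. Almost surely, $P_n\subset Q_n(\eps)$ for all large $n$, and
\[
\limsup_{n\to\infty}d_H(P_n,Q_n(\eps))\leq\eps .
\]
\end{lemma}
\begin{proof}
We have
\[
\sum_n\P(X_n\notin Q_n(\eps))=\int\#\bigl\{n\geq1\mid n<\mu(B(x,\eps))^{-1}\bigr\}\,d\mu(x)\leq I(\eps).
\]
So almost surely $X_n\in Q_n(\eps)$ with finitely many exceptions. The cores increase and cover $C$, so they eventually contain the exceptional points too. This proves the first claim.

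Let $(P_n')$ be an independent copy of $(P_n)$. For $\delta>0$,
\[
\sum_n\P(\rho(X_n,P'_n)>\delta)=\sum_n\int\bigl(1-\mu(B(x,\delta))\bigr)^nd\mu(x)\leq I(\delta).
\]
Thus $X_n\in(P_n')_\delta$ with finitely many exceptions. The sets $(P_n')_\delta$ also increase and almost surely cover $C$, so $P_n\subset(P_n')_\delta$ for large $n$. By symmetry $d_H(P_n,P_n')\to0$ almost surely. By Fubini's theorem we may fix a realization $(F_n)$ of $(P_n')$ such that $d_H(P_n,F_n)\to0$ almost surely.

Given $\delta>0$, let $n$ be so large that $\P(d_H(P_n,F_n)\leq\delta)>1/2$. For every $x\in Q_n(\eps)$,
\[
\P(P_n\cap B(x,\eps)\neq\emptyset)\geq1-(1-1/n)^n>1/2 .
\]
The two events intersect, which proves the deterministic inequality $\rho(x,F_n)\leq\eps+\delta$. Hence $\sup_{x\in Q_n(\eps)}\rho(x,P_n)\leq\eps+\delta+d_H(P_n,F_n)$ for large $n$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm general}]
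By Lemma \ref{lem new}, the event $\{d_H(P_n,P_{n+1})\to0\}$ has probability one if \eqref{I} holds and probability zero otherwise. By parts (2) and (3) of Proposition \ref{prop limit}, it is exactly the event that $\beta_0(P_n)$ converges. So each of (a), (b), (c) implies \eqref{I}, and \eqref{I} implies (a) when $k=0$.

Assume \eqref{I} and put $\Delta=\limsup_{m,n}d_\infty(\beta_k(P_m),\beta_k(P_n))$. By Lemma \ref{lem core} and (P1), for each $\eps>0$ we almost surely have
\[
\Delta\leq\Delta_k(\eps)+2\eps\qquad\text{and}\qquad\Delta_k(\eps)\leq\Delta+2\eps .
\]
If (a) holds, then $\Delta=0$ with positive probability, so $\Delta_k(\eps)\leq2\eps$ and (c) holds. If (c) holds, then $\Delta=0$ almost surely. Since $\BC$ is complete, $\beta_k(P_n)$ converges almost surely, and Proposition \ref{prop limit}(1) gives (b). Clearly (b) implies (a).
\end{proof}

\begin{remark}
Suppose that $C$ is compact. A partition of $C$ into $N$ Borel sets of diameter at most $\eps$ shows that $I(\eps)\leq N$. Moreover $C\subset Q_n(\eps)\subset C_\eps$ for large $n$, so $\Delta_k(\eps)\leq\eps$. Thus (c) holds, and we recover \cite[Theorem 3.1]{KLL}.
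\end{remark}

In a general metric space we read \eqref{T} with $|x|:=\rho(o,x)$ for a base point $o$, whose choice is immaterial.

\begin{proposition}\label{prop tail}
Condition \eqref{I} implies \eqref{T}.
\end{proposition}
\begin{proof}
Fix $\eps>0$ and put $T_j=\P(|X_1|\geq j\eps)$. We may assume that all $T_j$ are positive, and we set $q_j=T_j/T_{j-1}$. If $|x|\geq j\eps$, then $\mu(B(x,\eps))\leq T_{j-1}$. Hence
\[
\sum_{j\geq1}q_j(1-q_{j+1})=\sum_{j\geq1}\frac{T_j-T_{j+1}}{T_{j-1}}\leq I(\eps)<\infty .
\]
From some index $j_0$ on the terms are less than $1/4$, so that $q_j\geq1/2$ implies $q_{j+1}\geq1/2$. If $q_j\geq1/2$ for one $j\geq j_0$, we would get $\sum_j(1-q_j)<\infty$. Then $\prod_jq_j>0$, contrary to $T_j\to0$. So $q_j<1/2$ for $j\geq j_0$, and therefore $S:=\sum_jq_j<\infty$. The inequality of arithmetic and geometric means gives $T_j=q_1\cdots q_j\leq(S/j)^j$. The lower limit of the quotient in \eqref{T} is thus at least $1/\eps$, and $\eps$ is arbitrary.
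\end{proof}

\section{Barcodes of growing definable sets}\label{sec definable}

For the rest of the paper, \emph{definable} refers to a fixed o-minimal expansion of the real field that contains the exponential function, for example $\R_{\mathrm{an},\exp}$. Real parameters are allowed, so all semialgebraic sets, and in particular all finite sets, are definable. So is any set described by a first order formula in terms of definable sets. We need the following results from \cite{vdD,vdDM}.

\begin{enumerate}
\item[(O1)] A definable function on a ray $[t_0,\infty)$ is $C^1$ and monotone on a smaller ray. In particular it has a limit in $[-\infty,\infty]$.
\item[(O2)] A definable family of nonempty sets admits a definable selection.
\item[(O3)] A definable set is a finite disjoint union of connected definable $C^1$ submanifolds, called cells. The members of a definable family have a bounded number of connected components.
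\item[(O4)] Given finitely many definable families $S_j(t)\subset\R^d$, for all sufficiently large $t,t'$ there is a homeomorphism of $\R^d$ taking $S_j(t)$ onto $S_j(t')$ for every $j$.
\end{enumerate}

\begin{theorem}\label{thm family}
Let $(K(t))_{t\geq0}$ be a definable family of nonempty compact subsets of $\R^d$ with $K(s)\subset K(t)$ for $s\leq t$. Then, for every $k$, the barcode $\beta_k(K(t))$ converges in $\BC$ as $t\to\infty$.
\end{theorem}

The main point is to exclude bars that drift to larger and larger radii. For a compact set $K$, a point $x\notin K$ is \emph{critical} if it lies in the convex hull of its nearest points in $K$. The number $\rho(x,K)$ is then a \emph{critical value}, and it is at most $\diam K$. By the isotopy lemma (\cite{Gro}, see also \cite[Lemma 2.1]{ACD}), the inclusion $K_a\subset K_b$ is a homotopy equivalence if $[a,b]\subset(0,\infty)$ contains no critical value. As $K_b$ is star-shaped for $b\geq\diam K$, the set $K_a$ is contractible whenever $a>0$ exceeds all critical values.

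\begin{lemma}\label{lem critical}
In the situation of Theorem \ref{thm family}, there is $L>0$ such that for large $t$ all critical values of $K(t)$ are less than $L$.
\end{lemma}
\begin{proof}
Let $c(t)<\infty$ be the supremum of the critical values of $K(t)$, or $0$ if there are none. By Carath\'eodory's theorem, criticality is witnessed by $d+1$ nearest points, so $c$ is definable. If the lemma fails, then $c(t)\to\infty$ by (O1). By (O2), for large $t$ we can definably choose $x(t)\in\R^d$, points $p_0(t),\ldots,p_d(t)\in K(t)$, and weights $\lambda_i(t)\geq0$ of sum one such that
\[
x(t)=\sum_i\lambda_i(t)p_i(t),\qquad |p_i(t)-x(t)|=\rho(x(t),K(t))=:r(t)\geq c(t)/2 .
\]
These functions are $C^1$ for large $t$. For $s\leq t$ we have $p_i(s)\in K(t)$, so $|p_i(s)-x(t)|^2\geq r(t)^2$, with equality at $s=t$. Differentiating in $s$ at $s=t$ yields $\langle p_i-x,p_i'\rangle\leq0$.

On the other hand, $r^2=|p_i-x|^2$ gives $rr'=\langle p_i-x,p_i'-x'\rangle$ for each $i$. We average with the weights $\lambda_i$. Since $\sum_i\lambda_i(p_i-x)=0$, the terms involving $x'$ cancel, and
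\[
rr'=\sum_i\lambda_i\langle p_i-x,p_i'\rangle\leq0 .
\]
So $r$ is eventually nonincreasing, which contradicts $r(t)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm family}]
Let $U^t$ be the module $(\tilde H_k(K(t)_r))_{r\geq0}$. By Lemma \ref{lem critical}, for large $t$ it vanishes at all $r\geq L$. Fix $\eps>0$, put $G=\eps\Z$, and apply (O4) to the families $K(t)_{j\eps}$ with $0\leq j\leq\lceil L/\eps\rceil$. We obtain $(U^t)^G\cong(U^{t'})^G$ for all large $t,t'$. Lemma \ref{lem grid} and (P3) give $d_\infty(\beta_k(K(t)),\beta_k(K(t')))\leq2\eps$. The theorem follows from the completeness of $\BC$.
\end{proof}

\section{Sampling in Euclidean space: the Poisson threshold}\label{sec main}

For a probability measure $\mu$ on $\R^d$ we write
\[
\ell_\eps(x):=-\log\mu(B(x,\eps))\in[0,\infty],
\]
so that $Q_n(\eps)=\{\ell_\eps\leq\log n\}$. These sets are compact, because $\ell_\eps(x)\to\infty$ as $|x|\to\infty$. We cannot apply Theorem \ref{thm family} to them directly, since integration may lead out of the given o-minimal structure. It will be enough to have definability up to a logarithmic error.

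For $N>0$ let $\varphi_N(u)=u+N\log(2+u)$, a strictly increasing function on $[0,\infty]$. For $U,V:\R^d\to[0,\infty]$ we write $U\lesssim V$ if, for some $N$, the inequality $U\leq\varphi_N(V)$ holds outside a bounded set. This relation absorbs additive constants. It is transitive, because any $\varphi_N\circ\varphi_{N'}$ is bounded by some $\varphi_{N''}$.

\begin{definition}
The measure $\mu$ is \emph{definable at infinity} if for all $0<a<b$ there is a definable function $W:\R^d\to[0,\infty]$ with $\ell_b\lesssim W\lesssim\ell_a$.
\end{definition}

Recall that $\mu$ is \emph{log-concave} if $\mu(\lambda A+(1-\lambda)A')\geq\mu(A)^\lambda\mu(A')^{1-\lambda}$ for compact $A,A'$ and $0<\lambda<1$. In that case each $\ell_\eps$ is convex.

\begin{theorem}\label{thm main}
Let $\mu$ be a probability measure on $\R^d$ that is definable at infinity or log-concave. The following are equivalent.
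\begin{enumerate}
\item[(a)] The sequence $\beta_0(P_n)$ converges with positive probability.
\item[(b)] For every $k$, the support $C$ has a $k$-th barcode and $\beta_k(P_n)\to\beta_k(C)$ almost surely.
\item[(c)] The tail condition \eqref{T} holds.
\end{enumerate}
\end{theorem}

The next proposition supplies measures to which the theorem applies.

\begin{proposition}\label{prop class}
Let $\mu$ be a probability measure on $\R^d$.
\begin{enumerate}
\item Suppose that outside some ball $\mu=\sum_{m=0}^df_m\sH^m$, where the $f_m\geq0$ are definable and $f_m\in L^p(\sH^m)$ for some $p>1$. Then $\mu$ is definable at infinity.
\item If $\mu$ is definable at infinity and $\nu$ is a compactly supported probability measure, then $\mu*\nu$ is definable at infinity.
\end{enumerate}
\end{proposition}

In (1) nothing is assumed inside the ball, and the $L^p$ condition holds for all bounded densities. We prove the theorem first and the proposition afterwards.

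\subsection{Convergence below the threshold}
The following lemma turns the global estimate \eqref{T} into a local one. It also shows that a slight change of radius absorbs all logarithmic errors.

\begin{lemma}\label{lem steep}
Let $\mu$ be definable at infinity and satisfy \eqref{T}. For all $0<a<b$ and all $N>0$ we have $\varphi_N(\ell_b)\leq\ell_a$ outside a bounded set.
\end{lemma}
\begin{proof}
Choose $a<a'<b'<b$ and definable functions $W_1,W_2$ with
\[
\ell_{a'}\lesssim W_1\lesssim\ell_a,\qquad\ell_b\lesssim W_2\lesssim\ell_{b'} .
\]
Suppose that $\ell_a<\varphi_N(\ell_b)$ on an unbounded set. There $\ell_a$ is finite, so for a suitable $N'$ the definable set
\[
D=\{W_1<\infty\}\cap\{W_1\leq\varphi_{N'}(W_2)\}
\]
is unbounded. For a suitable $N''$, all $x\in D$ of large norm satisfy
\begin{equation}\label{eq slow}
\ell_{a'}(x)<\infty\qquad\text{and}\qquad\ell_{a'}(x)\leq\varphi_{N''}(\ell_{b'}(x)).
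\end{equation}
The norms of the points of $D$ form an unbounded definable subset of $[0,\infty)$, which contains a ray. By (O2) there is a definable curve $\gamma:[s_0,\infty)\to D$ with $|\gamma(s)|=s$. By (O1) each coordinate of $\gamma'$ has a limit, and the limit is finite since $|\gamma(s)|=s$. After increasing $s_0$, the curve is Lipschitz and \eqref{eq slow} holds along it.

Choose $\eta>0$ so that the points $x_j=\gamma(s_0+j\eta)$ satisfy $|x_{j+1}-x_j|\leq b'-a'$. Then $B(x_j,a')\subset B(x_{j+1},b')$. By \eqref{eq slow}, the finite numbers $u_j=\ell_{a'}(x_j)$ obey
\[
u_{j+1}\leq\varphi_{N''}(\ell_{b'}(x_{j+1}))\leq u_j+N''\log(2+u_j).
\]
For $v_j=\max_{i\leq j}u_i$ we get $v_j\leq u_0+N''j\log(2+v_j)$. This gives first $v_j=O(j^2)$ and then $v_j=O(j\log j)$. But all points of $B(x_j,a')$ have norm at least $j\eta-a'$, so \eqref{T} implies $u_j/(j\log j)\to\infty$. This is a contradiction.
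\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{thm general} and Proposition \ref{prop tail}. Assume \eqref{T}. Then for every $\eps>0$,
\begin{equation}\label{eq growth}
\ell_\eps(x)/(|x|\log|x|)\longrightarrow\infty\qquad\text{as }|x|\to\infty .
\end{equation}

\emph{Step 1: condition \eqref{I}.} We claim that for every $\eps>0$,
\begin{equation}\label{eq ratio}
\ell_{2\eps}(x)+(d+1)\log|x|\leq\ell_\eps(x)\qquad\text{for large }|x|.
\end{equation}
If $\mu$ is definable at infinity, this follows from Lemma \ref{lem steep} with $N=d+1$, because $\ell_{2\eps}(x)\geq|x|$ for large $|x|$. If $\mu$ is log-concave, translate it so that $0\in C$. We may assume that $\ell_\eps(x)<\infty$ and $|x|>\eps$. For $y=(1-\eps/|x|)x$ we have $B(y,\eps)\subset B(x,2\eps)$, and convexity gives
\[
\ell_{2\eps}(x)\leq\ell_\eps(y)\leq\ell_\eps(x)-\frac{\eps}{|x|}\bigl(\ell_\eps(x)-\ell_\eps(0)\bigr).
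\]
Now \eqref{eq ratio} follows from \eqref{eq growth}.

Cover $\R^d$ by balls $B(z,\eps)$ with centers in a lattice, and discard those of measure zero. If $x\in B(z,\eps)$, then $B(x,3\eps)\supset B(z,2\eps)$. Therefore
\[
I(3\eps)\leq\sum_z\frac{\mu(B(z,\eps))}{\mu(B(z,2\eps))}.
\]
By \eqref{eq ratio}, all but finitely many terms are at most $|z|^{-d-1}$. This proves \eqref{I}.

\emph{Step 2: the log-concave case.} The cores are convex, so $\Delta_k(\eps)=0$ by (P3). Theorem \ref{thm general} gives (b).

\emph{Step 3: the definable case.} Fix $\eps>0$ and a definable $W$ with $\ell_{3\eps}\lesssim W\lesssim\ell_{2\eps}$. By Lemma \ref{lem steep} there are $N$ and $R$ such that for $|x|>R$,
\[
W\leq\varphi_N(\ell_{2\eps})\leq\ell_\eps\qquad\text{and}\qquad\varphi_N(\ell_{4\eps})\leq\ell_{3\eps}\leq\varphi_N(W).
\]
Thus $\ell_{4\eps}\leq W\leq\ell_\eps$ for $|x|>R$. Enlarge $R$ so that $C\cap B(0,R)$ is nonempty, and choose a finite set $F\subset C$ with $C\cap B(0,R)\subset F_\eps$. The sets
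\[
K(t):=F\cup\overline{\{x\mid|x|>R,\ W(x)\leq t\}}
\]
form an increasing definable family of nonempty closed sets. For large $n$,
\[
K(\log n)\subset Q_n(4\eps)\qquad\text{and}\qquad C\cap Q_n(\eps)\subset K(\log n)_\eps .
\]
In particular the $K(t)$ are compact. Applying Lemma \ref{lem core} with $\eps$ and with $4\eps$, we obtain
\[
\limsup_{n\to\infty}d_H(P_n,K(\log n))\leq4\eps\qquad\text{almost surely.}
\]
By Theorem \ref{thm family} the barcodes $\beta_k(K(\log n))$ converge. Hence, by (P1), almost surely $\limsup_{m,n}d_\infty(\beta_k(P_m),\beta_k(P_n))\leq8\eps$. Letting $\eps\to0$ along a sequence shows that $\beta_k(P_n)$ converges almost surely for every $k$. Theorem \ref{thm general} identifies the limits.
\end{proof}

\subsection{Definable densities}
To prove Proposition \ref{prop class} we replace integrals, one variable at a time, by weak $L^1$ norms. These are definable, and the usual layer cake estimate shows that only a logarithmic factor is lost.

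\begin{lemma}\label{lem integral}
Let $g_x:\R^m\to[0,\infty)$, $x\in\R^d$, be a definable family of functions, each supported in an axis-parallel cube of a fixed side length $\sigma$. Suppose that $v(x):=\int g_x\leq1$ and $\int g_x^p\leq A$ for constants $1<p<\infty$ and $A$. Then there is a definable function $w$ with $0\leq w\leq v$ and $-\log w\lesssim-\log v$.
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=0$ the function $v$ is itself definable. For $m\geq1$ and $y\in\R^{m-1}$ put
\[
\tilde g_x(y):=\sup_{\lambda>0}\ \lambda\cdot\sH^1\{u\in\R\mid g_x(y,u)>\lambda\}.
\]
By (O3) the sets on the right are unions of boundedly many points and intervals, so their lengths, and hence $\tilde g$, are definable. Markov's inequality gives $\tilde g_x(y)\leq\int g_x(y,u)\,du$. In particular $\tilde g_x$ is infinite only on a null set, where we redefine it to be zero. It is supported in a cube of side $\sigma$, its integral $\tilde v(x)$ is at most $v(x)$, and $\int\tilde g_x^p\leq\sigma^{p-1}A$ by H\"older's inequality. By induction and transitivity, it suffices to prove $-\log\tilde v\lesssim-\log v$.

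For $\Lambda>1$, split the integral $v(x)=\int_0^\infty\sH^m\{g_x>\lambda\}\,d\lambda$ at $1/\Lambda$ and $\Lambda$. In the middle range we use $\sH^m\{g_x>\lambda\}\leq\tilde v(x)/\lambda$, and we find
\[
v(x)\leq\sigma^m\Lambda^{-1}+2\tilde v(x)\log\Lambda+A\Lambda^{1-p}.
\]
There is nothing to prove where $v(x)=0$. Elsewhere take $\Lambda=(D/v(x))^q$, with $q=\max(1,1/(p-1))$ and $D=\max(e,4\sigma^m,4A)$. The first and last terms are then at most $v(x)/4$ each, so
\[
v(x)\leq4q\,\tilde v(x)\log(D/v(x)).
\]
Taking logarithms finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop class}]
(1) We may assume that the $f_m$ vanish on the exceptional ball, so that they are integrable, and that $p<\infty$. The set $\{f_0>0\}$ is countable and definable, hence finite, and can be ignored. For $m\geq1$ the set $\{f_m>0\}$ is $\sigma$-finite for $\sH^m$. Its cells thus have dimension at most $m$, and those of smaller dimension are null sets.

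On an $m$-dimensional cell, the absolute Jacobians $J_\pi$ of the coordinate projections $\pi:\R^d\to\R^m$ satisfy $\sum_\pi J_\pi^2=1$ by the Cauchy--Binet formula. So the cell splits into finitely many definable pieces $Y$, on each of which one $J_\pi$ is at least $c:=\binom dm^{-1/2}$. The fibers of $\pi|_Y$ are discrete by the inverse function theorem. By (O3) their cardinalities are bounded by some $\kappa$.

Fix $0<a<b$ and define
\[
g_x(y):=\sum_{z\in Y\cap B(x,a),\ \pi(z)=y}\frac{f_m(z)}{J_\pi(z)} .
\]
This is a definable family of functions supported in cubes of side $2a$. The area formula gives
\[
v_Y(x):=\int g_x=\int_{Y\cap B(x,a)}f_m\,d\sH^m\leq1,\qquad\int g_x^p\leq(\kappa/c)^{p-1}\int f_m^p\,d\sH^m .
\]
Let $w_Y$ be given by Lemma \ref{lem integral}, and put $W=\min_Y(-\log w_Y)$, where $Y$ runs over the finitely many pieces in all dimensions. (If there are none, $W=\infty$.) For large $|x|$ we have $\mu(B(x,a))=\sum_Yv_Y(x)$, and this sum is at most a constant times its largest term. Hence $\ell_b\leq\ell_a\leq W$ for large $|x|$, and $W\lesssim\ell_a$.

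(2) Let $\ell^*_\eps$ be the functions attached to $\mu*\nu$. Given $0<a<b$, put $\eta=(b-a)/3$. Choose a finite set $F\subset\supp\nu$ with $\supp\nu\subset F_\eta$, and let $c=\min_{y\in F}\nu(B(y,\eta))>0$. From $(\mu*\nu)(B(x,r))=\int\mu(B(x-y,r))\,d\nu(y)$ we get
\[
\ell^*_b(x)\leq\min_{y\in F}\ell_{b-\eta}(x-y)-\log c,\qquad\min_{y\in F}\ell_{a+\eta}(x-y)\leq\ell^*_a(x).
\]
If $W$ is definable and $\ell_{b-\eta}\lesssim W\lesssim\ell_{a+\eta}$, then $W^*(x)=\min_{y\in F}W(x-y)$ is definable and $\ell_b^*\lesssim W^*\lesssim\ell_a^*$.
\end{proof}

\begin{example}
Let $S\subset\R^d$ be a closed unbounded semialgebraic set of pure dimension $m$, and let $\alpha>0$. The decomposition used above shows that $\sH^m(S\cap B(0,r))=O(r^m)$. So there is a probability measure $\mu$ proportional to $e^{-|x|^\alpha}\sH^m|_S$. Its support is $S$, and it satisfies \eqref{T} if $\alpha>1$.

Consider the supremum of the radii of the balls contained in a coordinate projection of $S\cap\{r<|x|<2r\}$ to $\R^m$. It is a semialgebraic function of $r$ that is positive for large $r$, so it is bounded below by a power of $r$. Hence $\P(|X_1|\geq r)\geq r^{-N}e^{-(2r)^\alpha}$ for some $N$ and all large $r$, and \eqref{T} fails if $\alpha\leq1$. Thus $\beta_k(P_n)\to\beta_k(S)$ almost surely for all $k$ if and only if $\alpha>1$. For the cylinder $\mathbb S^1\times\R\subset\R^3$, the limit in degree one is the bar $[0,1)$.
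\end{example}

\begin{example}
Let $X_1=Y+Z$, where the signal $Y$ is any bounded random vector and the independent noise $Z$ has a bounded definable density. Then $X_1$ satisfies \eqref{T} if and only if $Z$ does. Whether all barcodes converge almost surely therefore depends only on the tail of the noise. If they do, and $Z$ has full support, then $C=\R^d$ and all the limits are empty.
\end{example}

\section{Divergence in individual degrees}\label{sec sharp}

So far we have detected the failure of \eqref{T} in degree zero. For regular densities it is visible in every degree in which a cloud in $\R^d$ can have homology.

\begin{proposition}\label{prop diverge}
Suppose that, on the open $1$-neighborhood of a ray $[r_0,\infty)e_1$ in $\R^d$, the measure $\mu$ has a positive $C^1$ Lebesgue density $f$ with $|\nabla\log f(x)|\leq\lambda\log|x|$, where $\lambda>0$. Then $\beta_k(P_n)$ diverges almost surely for each $0\leq k\leq d-1$.
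\end{proposition}
\begin{proof}
Integrating the gradient bound gives $\ell_{1/2}(re_1)=O(r\log r)$. So \eqref{T} fails, and the case $k=0$ follows from Proposition \ref{prop tail} and Theorem \ref{thm general}.

Let $1\leq k\leq d-1$, and let $v_1,\ldots,v_{k+2}$ be unit vectors forming a regular simplex centered at the origin. The smallest ball containing all of them has radius $1$, while any $k+1$ of them lie in a ball of some radius $c<1$. Choose $\eta>0$ with $c+\eta<1-\eta$, and $0<\delta<1/4$ with $8\delta\lambda(k+2)\leq1$. For large $j$, put $z_j=9\delta je_1$ and $D_j=B(z_j,4\delta)$. These balls are disjoint and lie in the given neighborhood.

Let $E_j$ be the event that, for $i=1,\ldots,k+2$, the $i$-th sample point to fall in $D_j$ lies in $B(z_j+\delta v_i,\delta\eta)$. The sequences of successive sample points in the disjoint sets $D_j$ are independent of each other, and the $j$-th is i.i.d.\ with law $\mu(\,\cdot\mid D_j)$. So the $E_j$ are independent, and
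\[
\P(E_j)\geq\Bigl((\eta/4)^d\,\frac{\min_{D_j}f}{\max_{D_j}f}\Bigr)^{k+2}\geq c'j^{-8\delta\lambda(k+2)}\geq\frac{c'}j
\]
for some $c'>0$. By the second Borel--Cantelli lemma, infinitely many $E_j$ occur almost surely.

Suppose that $E_j$ occurs, and let $X_{n+1}$ be the $(k+2)$-th point in $D_j$. The points of $P_{n+1}$ in $D_j$ are more than $2\delta$ away from the other points of $P_{n+1}$. For $\delta(c+\eta)<t<\delta(1-\eta)$, the step from $\check C_t(P_n)$ to $\check C_t(P_{n+1})$ therefore replaces a component that is a $k$-simplex by the boundary of a $(k+1)$-simplex, and changes nothing else. Hence $r_{n+1}(s,t)=r_n(s,t)+1$ for all $s<t$ in this range. This happens for infinitely many $n$, so Lemma \ref{lem rank}(1) rules out convergence.
\end{proof}

\begin{corollary}\label{cor radial}
Let $\mu$ have a bounded density $e^{-\psi(|x|)}$ on $\R^d$, where $\psi:[0,\infty)\to\R$ is definable, and let $0\leq k\leq d-1$. If $\psi(r)/(r\log r)\to\infty$, then $\beta_k(P_n)$ converges almost surely to the empty barcode. Otherwise it diverges almost surely.
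\end{corollary}
\begin{proof}
By (O1), $\psi'(r)/\log r$ has a limit, and by l'H\^opital's rule $\psi(r)/(r\log r)$ has the same limit. It is nonnegative, because the density is integrable. If it is infinite, then \eqref{T} holds and Theorem \ref{thm main} applies. If it is finite, Proposition \ref{prop diverge} applies.
\end{proof}

We end with three examples concerning the hypotheses of Theorems \ref{thm general} and \ref{thm main}.

\begin{example}[Light tails alone do not suffice]\label{ex plateau}
Let $\mu$ on $\R$ have constant density $p_j>0$ on $[j,j+1)$ for each $j\in\Z$. The middle half of each interval contributes $1$ to $I(1/4)$. So $\beta_0(P_n)$ diverges almost surely, however fast the $p_j$ decay.
\end{example}

\begin{example}[Condition \eqref{I} alone does not suffice in higher degrees]
Let $X_1=(Z,\pm\rho(Z,\Z))\in\R^2$, with $Z$ standard normal and an independent fair sign. The support is the union of the graphs of two $1$-Lipschitz functions. So $I(\eps)$ is at most twice the corresponding integral for $Z$ at radius $\eps/2$, which is finite by Step 1 of the proof of Theorem \ref{thm main}. Thus $\beta_0(P_n)$ converges almost surely. However, $C$ is an infinite chain of boundaries of congruent squares, and $H_1(C_s)\to H_1(C_t)$ has infinite rank for all small $s<t$. By (P3), $C$ has no first barcode. By Theorem \ref{thm general}, $\beta_1(P_n)$ diverges almost surely.
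\end{example}

\begin{example}[Without degree zero the limit can be wrong]\label{ex wrong}
For $j\geq1$ let $Z_j$ be a $4$-cycle with consecutive vertices $a_j,b_j,c_j,h_j$, and let $\Gamma$ be the union of the cones over $Z_j$ with apex $h_{j+1}$. This chain of discs is contractible. Order the vertices as $a_1,b_1,c_1,h_1,a_2,\ldots$. Every initial segment with at least four vertices induces a subcomplex with one-dimensional $H_1$, because $h_{j+1}$ fills $Z_j$ and closes $Z_{j+1}$ at the same time.

Let $M$ consist of the vertices of $\Gamma$ and one extra point for each simplex. Put each extra point at distance $1$ from the vertices of its simplex, and let all other nonzero distances be $2$. For a set $P$ of vertices, $\check C_t(P)$ is discrete for $t<1$, is the induced subcomplex of $\Gamma$ for $1\leq t<2$, and is a full simplex for $t\geq2$.

Give the $i$-th vertex a mass proportional to $2^{-i^2}$. The probability that a later vertex is sampled before the $i$-th is at most $\sum_{l>i}2^{i^2-l^2}\leq4^{-i}$. By the Borel--Cantelli lemma, $P_n$ is almost surely an initial segment for all large $n$. So $\beta_1(P_n)$ is eventually the single bar $[1,2)$, although $\beta_1(C)$ is empty. Hence degree zero cannot be omitted from Theorem \ref{thm general}(a).
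\end{example}

\section{Discussion}\label{sec discussion}

Our results concern almost sure convergence and give no rates. We have not characterized convergence in probability, which may hold for heavier tails, since it tolerates isolated points that appear infinitely often but are quickly absorbed. Nor have we given a general criterion for convergence in a single positive degree when \eqref{I} fails. Example \ref{ex wrong} shows that such a criterion would also have to describe a different limit. Finally, Lemma \ref{lem critical} relies on Euclidean distance functions, and we do not know whether Theorem \ref{thm main} holds for Vietoris--Rips barcodes of distributions that are definable at infinity.

\begin{thebibliography}{CdSGO16}

\bibitem[ABW14]{ABW} R.~J. Adler, O.~Bobrowski, and S.~Weinberger. Crackle: the homology of noise. \emph{Discrete Comput. Geom.} 52 (2014). arXiv:1301.1466.

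\bibitem[ACD24]{ACD} C.~Arnal, D.~Cohen-Steiner, and V.~Divol. Wasserstein convergence of \v Cech persistence diagrams for samplings of submanifolds. arXiv:2406.14919, 2024.

\bibitem[Bar63]{BN} O.~Barndorff-Nielsen. On the limit behaviour of extreme order statistics. \emph{Ann. Math. Statist.} 34 (1963).

\bibitem[BKRR23]{BKRR} U.~Bauer, M.~Kerber, F.~Roll, and A.~Rolle. A unified view on the functorial nerve theorem and its variations. \emph{Expo. Math.} 41 (2023).

\bibitem[BGMP14]{BGMP} A.~J. Blumberg, I.~Gal, M.~A. Mandell, and M.~Pancia. Robust statistics, hypothesis testing, and confidence intervals for persistent homology on metric measure spaces. \emph{Found. Comput. Math.} 14 (2014).

\bibitem[CCM11]{CCM} F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot. Geometric inference for probability measures. \emph{Found. Comput. Math.} 11 (2011).

\bibitem[CdSGO16]{CdSGO} F.~Chazal, V.~de Silva, M.~Glisse, and S.~Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.

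\bibitem[CdSO14]{CdSO} F.~Chazal, V.~de Silva, and S.~Oudot. Persistence stability for geometric complexes. \emph{Geom. Dedicata} 173 (2014).

\bibitem[CGLM15]{CGLM} F.~Chazal, M.~Glisse, C.~Labru\`ere, and B.~Michel. Convergence rates for persistence diagram estimation in topological data analysis. \emph{J. Mach. Learn. Res.} 16 (2015).

\bibitem[dK19]{dK19} H.-L. de Kergorlay. Random \v Cech complexes on $\R^d$: decrackling the noise with local scalings. arXiv:1912.10548, 2019.

\bibitem[dK21]{dK21} H.-L. de Kergorlay. Which sampling densities are suitable for spectral clustering on unbounded domains? arXiv:2104.02147, 2021.

\bibitem[vdD98]{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[vdDM96]{vdDM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996).

\bibitem[Fu85]{Fu} J.~H.~G. Fu. Tubular neighborhoods in Euclidean spaces. \emph{Duke Math. J.} 52 (1985).

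\bibitem[Goo88]{Goo} V.~Goodman. Characteristics of normal samples. \emph{Ann. Probab.} 16 (1988), 1281--1290.

\bibitem[Gro93]{Gro} K.~Grove. Critical point theory for distance functions. \emph{Proc. Sympos. Pure Math.} 54, Part 3 (1993).

\bibitem[HW18]{HW} E.~Horobe\c t and M.~Weinstein. Offset hypersurfaces and persistent homology of algebraic varieties. arXiv:1803.07281, 2018.

\bibitem[KLL19]{KLL} S.~Kali\v snik, C.~Lehn, and V.~Limic. Geometric and probabilistic limit theorems in topological data analysis. arXiv:1903.00470, 2019.

\bibitem[OA17]{OA} T.~Owada and R.~J. Adler. Limit theorems for point processes under geometric constraints (and topological crackle). \emph{Ann. Probab.} 45 (2017). arXiv:1503.08416.

\bibitem[OB18]{OB} T.~Owada and O.~Bobrowski. Convergence of persistence diagrams for topological crackle. arXiv:1810.01602, 2018.

\bibitem[OW21]{OW} T.~Owada and Z.~Wei. Functional strong law of large numbers for Betti numbers in the tail. arXiv:2103.05799, 2021.

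\bibitem[RT73]{RT} S.~I. Resnick and R.~J. Tomkins. Almost sure stability of maxima. \emph{J. Appl. Probab.} 10 (1973).

\end{thebibliography}
\end{document}
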